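# Control Reduction Can Save Exponentially Many Interior Point Steps in PDE Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether eliminating the control from the optimality system lowers the number of steps of an interior point method in function space. We show that it does for a class of box constrained Poisson control problems on the unit cube in dimension at most three. These problems have a sufficiently steep switching front and, elsewhere, a set of positive measure on which strict complementarity fails. Started near the central path, the control reduced method reaches accuracy $\varepsilon$ in $O(\ln(1/\varepsilon))$ Newton steps, uniformly in the regularization parameter $\alpha\in[0,1]$. We compare it with all methods that move the control along segments, or polynomial arcs of bounded degree, in a fixed two-sided pointwise neighbourhood of the path. Started at a small barrier parameter, such a method needs $\Omega(\alpha^{-1/2}\ln(1/\varepsilon))$ steps as $\varepsilon\to0$ if $\alpha>0$ is small, and $\Omega(1/\varepsilon)$ steps if $\alpha=0$. A short step primal-dual method attains both bounds. For $\alpha=0$ an exponential gap remains if the degenerate set is replaced by a single zero of the adjoint state of sufficiently high order.

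**AMS MSC:** 90C51, 49M15, 65Y20

**Keywords:** interior point methods in function space, optimal control, lower complexity bounds

## 1 Introduction

Two kinds of interior point methods have been analysed for control constrained problems in function space. Primal-dual methods keep the control as an unknown and move it along a Newton direction. They converge linearly [14, 16], and Ulbrich and Ulbrich [13] obtained local superlinear convergence by adding a smoothing step.

The control reduced method of Weiser, Gänzler, and Schiela [15] builds on an idea of Hinze [5] and expresses the control as a nonlinear function of the adjoint state. Schiela and Weiser [10] proved that it converges superlinearly at non-degenerate solutions. Without non-degeneracy they obtain a reduction factor $\sigma$ for the barrier parameter $\mu$ with $1-\sigma$ of order $\sqrt\alpha$.

All these results are upper bounds, and the rate $1-\sigma\sim\sqrt\alpha$ can also be reached without elimination (Proposition 4.5). Both kinds of method solve one linear system of the same type per step. So it is natural to ask whether elimination actually saves steps, or only simplifies the analysis and the discretization. To our knowledge no result separates the two kinds.

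Lower bounds are known in finite dimensions. Powell [9] and Todd and Ye [12] constructed linear programs in which many constraints block the steps one after another, and Deza, Nematollahi, and Terlaky [4] bent the central path by redundant constraints. Allamigeon, Benchimol, Gaubert, and Joswig [1] count the segments of any polygon near the central path, see also [2, 6]. We adopt their way of counting. For degenerate complementarity problems, Monteiro and Wright [7] excluded superlinear convergence of the usual first order methods, whereas polynomial arcs restore it [11]. Distantly related is the observation of Papadopoulos and Hintermüller [8] that active set methods for obstacle problems release one layer of nodes per step.

In the present paper we show that elimination does save steps. The mechanism needs two ingredients. A region without strict complementarity shifts the adjoint state on the central path by about $\sqrt\mu$, and thereby displaces a regular switching front located somewhere else. That front has a width of only $\sqrt{\mu(\alpha+\mu)}$. A linear update of the control that respects a pointwise complementarity bound cannot move the front by more than a multiple of its width. The nonlinear update of the reduced method can.

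Under Assumption 3.1, which describes these ingredients, Section 4 gives the lower bound and a method that attains it. In particular, for small $\alpha$, polynomial arcs of bounded degree do not restore superlinear convergence in function space. Section 5 shows that on the same problems the algorithm of [10] converges with a factor $\sigma$ independent of $\alpha$.

## 2 Basic ideas

Let $\Omega=\,]0,1[^d$ with $1\le d\le3$, let $L=-\Delta$ with homogeneous Dirichlet conditions, and let $S=L^{-1}$. For $y_d\in L_2$ and $0\le\alpha\le1$ we consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1. \tag{1}$$

The adjoint state of a control $u$ is $\lambda[u]=Sy_d-S^2u$. We write $u_*$ for the optimal control and $\lambda_*=\lambda[u_*]$. Optimality means that $p_*=\lambda_*-\alpha u_*$ satisfies $p_*u_*=|p_*|$, and then $|p_*|=(|\lambda_*|-\alpha)_+$.

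We set $Q=[\frac14,\frac34]^d$ and $\beta(x)=\prod_i x_i(1-x_i)$, and denote the distance to $\partial\Omega$ by $\operatorname{dist}$. Since $\operatorname{dist}\le2\beta^{1/d}$, the functions $\operatorname{dist}/\beta$ and $\beta^{-\theta}$, $\theta<1$, are integrable. By $H^2$-regularity, $\|S^2f\|_{L_\infty}\le C\|Sf\|_{L_2}$.

**Lemma 2.1.** *There is $K\ge1$ such that the kernel $G$ of $S^2$ satisfies $0\le G\le K$ on $\Omega\times\Omega$ and $G\ge1/K$ on $Q\times Q$, and such that for all $f\in L_2$*

$$\|\nabla S^2f\|_{L_\infty}\le K\|f\|_{L_1},\qquad |S^2f|\le K\|f\|_{L_1}\operatorname{dist}.$$

*Proof.* Extend $f$ to the torus $(\mathbb R/2\mathbb Z)^d$ by odd reflection. Then $S^2f$ is the convolution of this extension with the periodic fundamental solution of $\Delta^2$. The latter is smooth away from the origin. Near the origin it differs by a smooth function from a multiple of $|x|^3$, $|x|^2\ln|x|$, or $|x|$, for $d=1,2,3$. Hence it is Lipschitz continuous, which gives the upper bounds and the continuity of $G$. By the maximum principle $G$ is positive in $\Omega\times\Omega$. □

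### 2.1 Elimination of the control

For $\mu>0$ let $u(\lambda;\mu)\in\,]-1,1[$ be the solution of

$$\lambda=\alpha u+\frac{2\mu u}{1-u^2}. \tag{2}$$

The central path $\lambda(\mu)$ is defined by

$$\lambda+S^2u(\lambda;\mu)=Sy_d. \tag{3}$$

This is the optimality condition of a strongly convex functional on $H^2\cap H_0^1$, also for $\alpha=0$. So $\lambda(\mu)$ exists and is unique, and it is continuously differentiable by the implicit function theorem.

The state enters the system of [10] linearly. Eliminating it, a Newton step $\lambda\mapsto\lambda^+$ of the control reduced method reads

$$\lambda^++S^2\big(u(\lambda;\mu)+u_\lambda(\lambda;\mu)(\lambda^+-\lambda)\big)=Sy_d. \tag{4}$$

It is uniquely solvable because $u_\lambda$ is positive and bounded.

**Lemma 2.2.** *The function $u(\lambda;\mu)$ satisfies*

$$0<u_\lambda\le\min\Big\{\frac1{2\mu},\frac1{|\lambda|}\Big\},\qquad |u_\mu|\le\min\Big\{\frac1\mu,\frac1{\sqrt{\mu|\lambda|}}\Big\}. \tag{5}$$

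*If $t=|\lambda|-\alpha>0$, then*

$$u_\lambda\le2\mu t^{-2},\qquad|u_{\lambda\lambda}|\le16\mu t^{-3},\qquad|u_\mu|\le2t^{-1}. \tag{6}$$

*Proof.* Put $a=2\mu/(1-u^2)$ and $h_1=\alpha(1-u^2)+a(1+u^2)$. Differentiating (2) as in [10, Lemma 2.1] gives

$$u_\lambda=\frac{1-u^2}{h_1},\qquad u_{\lambda\lambda}=-\frac{4\mu u(3+u^2)}{h_1^3},\qquad u_\mu=-\frac{2u}{h_1}.$$

We have $h_1\ge a\ge2\mu$, and $a\ge|\lambda|-\alpha$ by (2). Moreover $1/u_\lambda\ge\alpha+a^2/(2\mu)\ge\alpha+a$, and $u_\mu^2\le4u^2u_\lambda/(2\mu(1+u^2))\le u_\lambda/\mu$. All claims follow. □

### 2.2 Methods that keep the control

To a pair $(u,\lambda)$ we assign $p=\lambda-\alpha u$ and the slacks $s_\pm=1\mp u$. For $M>0$ we define

$$\mathcal N(M)=\{(u,\lambda)\in L_\infty\times C(\bar\Omega):\ |u|\le1,\ \ ps_+\le M,\ \ -ps_-\le M\ \text{ a.e.}\}.$$

A pair is *consistent* if $\lambda=\lambda[u]$. An *arc of degree $\nu$* is a polynomial $t\mapsto(u_t,\lambda_t)$, $t\in[0,1]$, of degree at most $\nu$. Segments are arcs of degree one.

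A *primal-dual point* is a consistent pair with $s_\pm>0$, together with multipliers $z_\pm>0$ such that $p=z_+-z_-$. Its complementarity products are $w_\pm=s_\pm z_\pm$. If $w_\pm\le M$, the pair lies in $\mathcal N(M)$. We call the point *$\gamma$-centered at level $m$* if

$$\gamma m\le w_\pm\le m\quad\text{a.e.}$$

The central point for $\mu$, with $z_\pm=\mu/s_\pm$, is $1$-centered at level $\mu$.

The primal-dual Newton direction with target $\tau\ge0$ is given by $\delta s_\pm=\mp\delta u$, $\delta\lambda=-S^2\delta u$ and

$$\delta z_+-\delta z_-=\delta\lambda-\alpha\,\delta u,\qquad\frac{\delta s_\pm}{s_\pm}+\frac{\delta z_\pm}{z_\pm}=f_\pm:=\frac\tau{w_\pm}-1. \tag{7}$$

As in finite dimensions [17], the inequality $4ab\le(a+b)^2$ bounds the products after a step of length $t\in[0,1]$:

$$w_\pm(t)\le w_\pm\big(1+\tfrac t2f_\pm\big)^2\le\max\{w_\pm,\ \tau^2/w_\pm\}. \tag{8}$$

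## 3 The displacement and the width of a switching front

Let $\ell(x)=|x-x_0|$. We fix two disjoint closed balls $U$ and $\{\ell\le3R\}$ in $Q$, and set

$$\Sigma=\{R\le\ell\le3R\},\qquad\Omega'=\Omega\setminus(U\cup\Sigma).$$

**Assumption 3.1.** There are $0\le\kappa<1$, $\Gamma\ge1$ and $A\ge1$ such that $\kappa=0$ or $\alpha=0$, and the following hold.

1. On $U$ we have $u_*=1$ and $\lambda_*\ge\alpha$, and
$$\Gamma^{-1}t^\kappa\le|\{x\in U:\lambda_*(x)-\alpha\le t\}|\le\Gamma t^\kappa\qquad(0<t\le1).$$
2. On $\Sigma$ the function $\lambda_*$ is $C^1$, the radial derivative satisfies $\partial_\ell\lambda_*\ge A$, and $\lambda_*=\alpha$ where $\ell=2R$.
3. On $\Omega'$ we have $|\lambda_*|\ge A\beta$.

The non-degeneracy condition of [10, Assumption 3.3] corresponds to the exponent $\kappa=1$. We put

$$\theta=\frac1{2-\kappa}\in[\tfrac12,1[.$$

From now on $c,C,c_0,A_0$ denote positive constants that depend only on $d,U,\Sigma,\kappa,\Gamma$. They do not depend on $\alpha$, $A$ or $\mu$. The constant $A_0$ will be enlarged finitely many times. Dyadic decomposition and condition 1 yield

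$$\int_U(\lambda_*-\alpha+t)^{-j}\,dx\le Ct^{\kappa-j}\qquad(0<t\le1,\ j=1,2,3). \tag{9}$$

**Example 3.2.** Let $D$ be a closed ball with center $\hat x$ in the interior of $U$. Choose $\zeta\in C^\infty(\bar\Omega)$ equal to $\beta$ near $\partial\Omega$, equal to $\ell-2R$ on $\Sigma$, zero on $D$, negative for $\ell<2R$, and positive at all other points of $\Omega$ with $\ell>2R$. Let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $Q$. Set

$$\lambda_*=B\zeta+\alpha\chi+\psi,$$

where $B$ is a sufficiently large multiple of $A$. There are two choices for $\psi$.

- The choice $\psi=0$ gives $\kappa=0$, for every $\alpha\in[0,1]$.
- For $\alpha=0$ and an integer $j>d/2$, let $\psi\ge0$ be smooth, supported in $U$, and equal to $|x-\hat x|^{2j}$ on $D$. This gives $\kappa=d/(2j)$.

In both cases $\Gamma$ is independent of $A$ and $\alpha$. Let $u_*=\operatorname{Proj}_{[-1,1]}(\lambda_*/\alpha)$. For $\alpha=0$ let $u_*=1$ where $\lambda_*\ge0$, and $u_*=-1$ elsewhere. Then $u_*$ solves (1) for $y_d=Su_*+L\lambda_*$. For fixed $A$ these data are continuous and bounded uniformly in $\alpha$.

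### 3.1 Estimates for the displacement

The following proof plays the $L_1$-error of the control against the $L_\infty$-error of the adjoint state, as is customary for bang-bang problems [3]. Here we also need a bound from below.

**Lemma 3.3.** *Let Assumption 3.1 hold with $A\ge A_0$, and let $0<m\le1$. Every consistent pair $(u,\lambda)\in\mathcal N(m)$ satisfies*

$$\|u-u_*\|_{L_1}+\|\lambda-\lambda_*\|_{L_\infty}\le Cm^\theta. \tag{10}$$

*If the pair is $\gamma$-centered at level $m$ and $A\ge A_0\gamma^{-2}$, then*

$$\lambda-\lambda_*\ge c_0\gamma m^\theta\quad\text{on }Q. \tag{11}$$

*Proof.* Let $E=u_*-u$, $e=\lambda-\lambda_*=S^2E$ and $\xi=m^\theta$, so that $m=\xi^{2-\kappa}$. The definition of $\mathcal N(m)$ implies $pE\le m$. Since $p=p_*+e+\alpha E$, this reads

$$(|\lambda_*|-\alpha)_+|E|+eE+\alpha E^2\le m. \tag{12}$$

We claim that almost everywhere outside $U$

$$|E|\le2\Big(\frac m{|\lambda_*|}\Big)^\theta+\frac{4|e|}{\alpha+|e|}\,\mathbf 1_{\{|\lambda_*|<2\alpha+2|e|\}}. \tag{13}$$

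If $|\lambda_*|\ge2\alpha+2|e|$, then (12) gives $|E|\le2\min\{1,m/|\lambda_*|\}$. Otherwise, if $|e|\ge\alpha$, the second term in (13) is at least $2$. In the remaining case $\alpha>0$, hence $\theta=\frac12$, and $|\lambda_*|<4\alpha$. Then (12) gives $|E|\le|e|/\alpha+\sqrt{m/\alpha}$. So (13) holds in all cases.

Put $I=\int_UE$ and $J=\int_{\Omega\setminus U}|E|$, and note that $E\ge0$ on $U$. We integrate (13) over $\Omega\setminus U$.

- By conditions 2 and 3, the first term contributes at most $CA^{-\theta}\xi$.
- On $\Omega'$ the second term is at most $8|e|/|\lambda_*|\le8K(I+J)\operatorname{dist}/(A\beta)$.
- On $\Sigma$ it is at most $4\bar e/(\alpha+\bar e)$, where $\bar e=K(I+J)$, and it vanishes outside a set of measure $C(\alpha+\bar e)/A$.

Thus $J\le CA^{-\theta}\xi+CA^{-1}(I+J)$. For $A\ge A_0$ we conclude, using Lemma 2.1,

$$J\le CA^{-1/2}(\xi+I),\qquad e\ge\frac IK-KJ\ge\frac I{2K}-CA^{-1/2}\xi\quad\text{on }Q. \tag{14}$$

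If $I\ge\xi$, then $e\ge\xi/(4K)$ on $U$. In that case (12) and (9) give $I\le Cm\xi^{\kappa-1}=C\xi$. So $I\le C\xi$ in any case, and (10) follows.

Now let the pair be $\gamma$-centered. Consider a point of $U$ with $\lambda_*-\alpha\le\xi$ and $E\le m/\xi$. There $s_+=E\le1$, hence $s_-\ge1$ and $z_-\le m\le\xi$. Also $\alpha E\le\xi$, because $\alpha=0$ or $\xi^2=m$. Therefore

$$z_+=(\lambda_*-\alpha)+e+\alpha E+z_-\le C\xi,\qquad E\ge\frac{\gamma m}{z_+}\ge\frac{c\gamma m}\xi.$$

The last bound thus holds on all of $\{x\in U:\lambda_*-\alpha\le\xi\}$. By condition 1, $I\ge c\gamma m\xi^{\kappa-1}=c\gamma\xi$. Inserting this into (14) proves (11). □

### 3.2 An estimate for the width

The next lemma is pointwise and needs neither consistency nor Assumption 3.1.

**Lemma 3.4.** *For each $\nu\ge1$ there is $C_\nu$ with the following property. If an arc of degree $\nu$ lies in $\mathcal N(M)$ and $r=C_\nu\sqrt{M(\alpha+M)}$, then there is no $x\in\Omega$ with*

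$$\lambda_0(x)-\alpha>r\quad\text{and}\quad\lambda_1(x)-\alpha<-r.$$

*Proof.* The set of such $x$ is open. If it is not empty, it contains a point at which the inequalities defining $\mathcal N(M)$ hold for all rational $t$, hence for all $t\in[0,1]$. At this point the polynomials $s=1-u_t$ and $q=\lambda_t-\alpha$ satisfy

$$0\le s\le2,\qquad s(q+\alpha s)\le M,\qquad-(2-s)(q+\alpha s)\le M.$$

After restricting to a subinterval and rescaling, we may assume $q(0)=r$, $q(1)=-r$ and $|q|\le r$ on $[0,1]$.

Markov's inequality gives $|q'|\le2\nu^2r$. Hence $q\ge r/2$ and $0\le s\le2M/r$ on $[0,1/(4\nu^2)]$. All norms on the polynomials of degree at most $\nu$ are equivalent, so $s(1)\le B_\nu M/r$ for some $B_\nu\ge2$.

Choose $C_\nu=2B_\nu$. Then $s(1)\le\frac12$, and the third inequality at $t=1$ gives

$$r\le M+\alpha s(1)\le M+\frac{B_\nu\alpha M}r\le\frac r4+\frac r8.$$

This is a contradiction. □

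## 4 Pathfollowing without elimination

### 4.1 Lower bounds

We make no assumption on how the steps are computed. They may even use the solution of (1).

**Theorem 4.1.** *Let $0<\gamma\le1$, $0<m\le1$ and $M\ge m$, and let Assumption 3.1 hold with $A\ge A_0\gamma^{-2}$. Let $(u_k,\lambda_k)$, $0\le k\le N$, be consistent pairs, consecutive ones being joined by arcs of degree $\nu$ in $\mathcal N(M)$. If the first pair is $\gamma$-centered at level $m$ and $\|\lambda_N-\lambda_*\|_{L_\infty}\le\frac12c_0\gamma m^\theta$, then*

$$N\ge\frac{c_0\gamma\,m^\theta}{8C_\nu\sqrt{M(\alpha+M)}}. \tag{15}$$

*Proof.* By Lemma 2.1, $e_k=\lambda_k-\lambda_*$ and $\nabla e_k$ are bounded by $2K$. Fix a radial segment that crosses $\Sigma$. By condition 2 we can use $b=\lambda_*-\alpha$ as a coordinate on it, and the range of $b$ contains $[-AR,AR]$. For $A\ge A_0$ we have $|e_k|<AR$, and $e_k$ has Lipschitz constant at most $\frac12$ with respect to $b$.

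Hence $q_k=\lambda_k-\alpha=b+e_k$ increases with slope at least $\frac12$, and it has exactly one zero $b_k=-e_k(b_k)$. This is the position of the front in step $k$.

Let $r$ be as in Lemma 3.4. If $b_{k+1}-b_k>4r$, then $q_k>r$ and $q_{k+1}<-r$ at the midpoint of $[b_k,b_{k+1}]$, which that lemma excludes. So $b_N-b_0\le4rN$. On the other hand, $b_0\le-c_0\gamma m^\theta$ by (11), and $b_N\ge-\frac12c_0\gamma m^\theta$ by hypothesis. □

By (10), the condition on $\lambda_N$ holds as soon as the initial error has been reduced by a factor $c\gamma$. We now add up (15) along the path.

**Corollary 4.2.** *Let Assumption 3.1 hold with $A\ge A_0\gamma^{-2}$. There are $\omega,\bar\mu,c_1\in\,]0,1[$, depending also on $\gamma$ and $\nu$, with the following property. Let $\mu_0\ge\dots\ge\mu_N$ satisfy $\alpha+\mu_0\le\bar\mu$ and $\mu_N\le\omega\mu_0$. Suppose that the $k$-th iterate is $\gamma$-centered at level $\mu_k$ and is joined to the next one by an arc of degree $\nu$ in $\mathcal N(\mu_k/\gamma)$. Then*

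$$N\ge c_1\int_{\mu_N}^{\mu_0}(\alpha+m)^{\theta-1}\,\frac{dm}m. \tag{16}$$

*Proof.* Put $n(m)=(\alpha+m)^{\theta-1}$. Since $\alpha=0$ or $\theta=\frac12$, we have $n(m)=m^\theta/\sqrt{m(\alpha+m)}$. By (10) and Theorem 4.1 there are $\omega$ and $c_2>0$, depending on $\gamma$ and $\nu$, such that

$$\mu_j\le\omega\mu_k\quad\Longrightarrow\quad j-k\ge c_2\,n(\mu_k).$$

Choose $\bar\mu$ with $c_2\bar\mu^{\theta-1}>1$. Then $\mu_{k+1}>\omega\mu_k$ for every $k$.

Let $k_0=0$, and let $k_{i+1}$ be the first index with $\mu_{k_{i+1}}\le\omega\mu_{k_i}$, as long as there is one. This yields $k_0<\dots<k_P\le N$ with $P\ge1$, $\mu_{k_{i+1}}>\omega^2\mu_{k_i}$ and $\mu_N>\omega\mu_{k_P}$. So the intervals $[\omega^3\mu_{k_i},\mu_{k_i}]$, $i<P$, cover $[\mu_N,\mu_0]$. The integral of $n(m)/m$ over the $i$-th interval is at most a constant times $n(\mu_{k_i})\le(k_{i+1}-k_i)/c_2$. Summation gives (16). □

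By (11), reaching $\|\lambda_N-\lambda_*\|_{L_\infty}\le\varepsilon$ requires $c_0\gamma\mu_N^\theta\le\varepsilon$. For sufficiently small $\varepsilon$, (16) therefore gives

$$N\gtrsim\alpha^{-1/2}\ln(1/\varepsilon)\quad\text{if }\kappa=0\text{ and }\varepsilon\le\alpha\le\mu_0,\qquad\qquad N\gtrsim\varepsilon^{\kappa-1}\quad\text{if }\alpha=0, \tag{17}$$

with constants independent of $\alpha$ and $\varepsilon$.

Long step methods usually bound the products from below only. For Newton directions the upper bound comes for free.

**Corollary 4.3.** *Consider steps along the directions (7), with targets $\tau_k$ and any lengths $t_k\in[0,1]$ that preserve positivity, started at the central point for some $\mu_0\le1$. Let $0<\gamma\le1$.*

*(i) Let Assumption 3.1 hold with $A\ge A_0$. Suppose that $\tau_k\le\mu_0$ and that $w_\pm\ge\gamma\tau_k$ at the $k$-th iterate. Then at least $c\gamma(\alpha+\mu_0)^{\theta-1}$ steps are needed to reduce $\|\lambda-\lambda_*\|_{L_\infty}$ by a certain fixed factor.*

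*(ii) Suppose that the mean products $\mu_k=\frac12\int(w_++w_-)$ do not increase, that $w_\pm\ge\gamma\mu_k$, and that $\tau_k=\sigma_k\mu_k$ with $t_k/3\le\sigma_k\le1$. Then the $k$-th iterate is $\gamma^2/5$-centered at level $m_k=5\mu_k/\gamma$, and the following segment lies in $\mathcal N(m_k)$. Thus such a method belongs to the class of Corollary 4.2.*

*Proof.* (i) By (8) and induction, all products along the polygon are at most $\mu_0/\gamma$. Apply Theorem 4.1 with $m=\mu_0$ and $M=\mu_0/\gamma$, the first point being $1$-centered.

(ii) Let $B=5/\gamma$, assume $w_\pm\le B\mu_k$, and drop the index of $t$ and $\sigma$. By (7),

$$\int(\delta s_+\delta z_++\delta s_-\delta z_-)=\|S\delta u\|_{L_2}^2+\alpha\|\delta u\|_{L_2}^2\ge0,$$

so $\mu_{k+1}\ge(1-t+t\sigma)\mu_k$. The first inequality in (8) and $t\le3\sigma$ give

$$w_\pm(t)\le(1-t)w_\pm+t\tau_k+\frac{t^2}4\Big(w_\pm+\frac{\tau_k^2}{w_\pm}\Big)\le(1-t)B\mu_k+t\sigma\mu_k\Big(1+\frac{3B}4+\frac1{4\gamma}\Big)\le B\mu_{k+1}.$$

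The claim on the segment follows from (8). □

Part (i) includes primal-dual affine scaling, $\tau_k=0$, without any neighbourhood restriction. Part (ii) allows arbitrary step lengths if $\sigma_k\ge\frac13$.

**Remark 4.4.** Violating the state equation does not circumvent Theorem 4.1. For $k\ge1$ its proof uses consistency only through $|e_k|<AR$ and $|\nabla e_k|\le A/2$ on $\Sigma$. The iterates of Section 5 satisfy these bounds, and every pair $(u(\lambda;\mu),\lambda)$ lies in $\mathcal N(\mu)$. The only hypothesis that the reduced method escapes is that the control moves along a polynomial arc.

### 4.2 A matching upper bound

Linear convergence of short step primal-dual methods is known [14, 16]. We include a proof in order to exhibit the dependence on $\alpha$. It holds for all $y_d$.

**Proposition 4.5.** *There is $c>0$, depending only on $d$, with the following property. Start at the central point for $\mu_0\le1$ and take full steps (7) with the targets $\mu_{k+1}=(1-c\sqrt{\alpha+\mu_k})\,\mu_k$. Then positivity is preserved, and the $k$-th iterate satisfies $\mu_k/2\le w_\pm\le2\mu_k$.*

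*Proof.* For a target $\tau\le1$ put $f=|f_+|+|f_-|$ and

$$\Delta=\|f\|_{L_\infty}+(\alpha+\tau)^{-1/2}\|f\|_{L_2}.$$

Assume $\Delta\le\frac12$, so that $\tau/2\le w_\pm\le2\tau$. Let $s=\min\{s_+,s_-\}\le1$ and $\eta=\delta u/s$. Eliminating $\delta z_\pm$ from (7) gives

$$S^2\delta u+\Big(\alpha+\frac{z_+}{s_+}+\frac{z_-}{s_-}\Big)\delta u=z_-f_--z_+f_+.$$

The bracket is at least $\alpha+\tau/(2s^2)$, and the right hand side is at most $2\tau f/s$ in modulus. Testing with $\delta u$ yields

$$\|S\delta u\|_{L_2}^2+\tfrac\tau2\|\eta\|_{L_2}^2\le2\tau\|f\|_{L_2}\|\eta\|_{L_2}.$$

Hence $\|\eta\|_{L_2}\le4\|f\|_{L_2}$ and $\|S^2\delta u\|_{L_\infty}\le C\sqrt\tau\,\|f\|_{L_2}$. Since $\alpha s+\tau/(2s)\ge c\sqrt{\tau(\alpha+\tau)}$, the equation now gives $\|\eta\|_{L_\infty}\le C\Delta$.

We have $|\delta s_\pm|\le|\eta|s_\pm$ and $|\delta z_\pm|\le(|\eta|+f)z_\pm$. So for small $\Delta$ the step preserves positivity. The new products differ from $\tau$ by at most $2\tau|\eta|(|\eta|+f)$, and the new value of $\Delta$ is at most $C\Delta^2$.

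Replacing $\tau$ by $\sigma\tau$, $\frac12\le\sigma\le1$, changes a value $\Delta$ to at most $2\Delta+C(1-\sigma)/\sqrt{\alpha+\tau}$. For small $c$ the claim follows by induction. □

By (8) this method belongs to the class of Corollary 4.2, with $\gamma=\frac14$ and levels $2\mu_k$. It takes $O\big(\int_{\mu_N}^{\mu_0}(\alpha+m)^{-1/2}\,dm/m\big)$ steps. So (16) and (17) are sharp for $\kappa=0$.

## 5 Pathfollowing with elimination

We measure errors by the $L_1$-norm of the control that produces them:

$$\|h\|_X:=\|f\|_{L_1}\quad\text{for }h=S^2f,\ f\in L_2.$$

By Lemma 2.1 this norm dominates the norms of $W^{1,\infty}$ and $H^2$. For the latter, note that $\|Sf\|_{L_2}^2\le K\|f\|_{L_1}^2$. For $0<\rho\le\rho_0:=\min\{1,c_0/(2K)\}$ we define the convex sets

$$\mathcal T(\mu)=\{\lambda:\ \|\lambda-\lambda(\mu)\|_X\le\rho\mu^\theta\}.$$

The following is the first phase of [10, Algorithm 4.1].

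**Algorithm 5.1.**

> select $0<\mu_0\le1$, $0<\sigma<1$ and $\lambda_0\in\mathcal T(\mu_0)$
>
> for $k=0,1,\dots$
>
> &emsp; compute $\lambda_{k+1}$ from (4) with $\lambda=\lambda_k$, $\mu=\mu_k$
>
> &emsp; $\mu_{k+1}=\sigma\mu_k$

Within one step the front may move by many times its width, so $u_\lambda$ changes completely there. What saves the method is that the integral of $u_\lambda$ across the front is small, wherever the front lies.

**Lemma 5.2.** *Let Assumption 3.1 hold with $A\ge A_0$. For $\mu\le1$ and $\lambda\in\mathcal T(\mu)$, the derivatives of $u$ at $(\lambda(x);\mu)$ satisfy*

$$\int_Uu_\lambda\le C,\qquad\int_U|u_{\lambda\lambda}|\le C\mu^{-\theta},\qquad\int_{\Omega\setminus U}u_\lambda\operatorname{dist}\le\frac CA,\qquad\int_\Omega|u_\mu|\le C\mu^{\theta-1}. \tag{18}$$

*The constants do not depend on $\rho\le\rho_0$.*

*Proof.* Let $\xi=\mu^\theta$. By Lemma 3.3 with $\gamma=1$ and by Lemma 2.1,

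$$\lambda-\lambda_*\ge\tfrac12c_0\xi\ \text{ on }U,\qquad|\nabla(\lambda-\lambda_*)|\le C_1\xi,\qquad|\lambda-\lambda_*|\le C_1\xi\operatorname{dist}.$$

On $U$, the bounds (6), (9) and $\mu=\xi^{2-\kappa}$ give the first two estimates, and also $\int_U|u_\mu|\le C\xi/\mu$.

Outside $U$ we use

$$|u_\mu|\le2\mu^{\theta-1}|\lambda|^{-\theta}.$$

For $\theta=\frac12$ this is contained in (5). For $\alpha=0$ it follows from $|u_\mu|\le\min\{1/\mu,2/|\lambda|\}$.

On $\Sigma$ we have $\partial_\ell\lambda\ge A/2$. Thus $\int_\Sigma|\lambda|^{-\theta}\le C$, and along every radial segment

$$\int u_\lambda\,d\ell\le\frac2A\int\partial_\ell\big[u(\lambda;\mu)\big]\,d\ell\le\frac4A.$$

It remains to treat $\Omega'$. Let $\epsilon=2C_1\xi/A$, which is less than $\frac12$ for $A\ge A_0$, and let $Z=\{\beta\le\epsilon\operatorname{dist}\}$. On $\Omega'\setminus Z$ we have $|\lambda|\ge A\beta/2$. By (5) and the integrability of $\operatorname{dist}/\beta$ and $\beta^{-\theta}$, this set contributes at most $C/A$ and $C\mu^{\theta-1}$ to the last two integrals in (18).

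For $Z$ we claim

$$|Z|\le C\epsilon,\qquad\int_Z\operatorname{dist}\le C\epsilon^2. \tag{19}$$

By symmetry it suffices to consider $0<x_1\le\dots\le x_d\le\frac12$, where $\operatorname{dist}=x_1$ and $\beta\ge2^{-d}\prod_ix_i$. For $d=1$ the set $Z$ is empty. For $d=2$ it lies in $\{x_2\le4\epsilon\}$. For $d=3$ it lies in $\{x_2x_3\le8\epsilon\}$, and the integral of $x_1^j$, $j=0,1$, over it is at most

$$\int_0^{\sqrt{8\epsilon}}x_2^{\,j+1}\,\frac{8\epsilon}{x_2}\,dx_2\le C\epsilon^{(j+3)/2}.$$

This proves (19). By (5) and $\xi^2\le\mu$, the contributions of $Z$ are at most $C\epsilon^2/\mu\le C/A^2$ and $C\epsilon/\mu\le C\mu^{\theta-1}$. □

**Lemma 5.3.** *In the situation of Lemma 5.2 let $W=u_\lambda(\lambda;\mu)$. If $f\in L_2$ and $h+S^2(Wh)=S^2f$, then $\|h\|_X\le C\|f\|_{L_1}$.*

*Proof.* We have $h=S^2g$ with $g=f-Wh$. Since $W\ge0$,

$$\|Sg\|_{L_2}^2=\int gh\le\|f\|_{L_1}\|h\|_{L_\infty}\le C\|f\|_{L_1}\|Sg\|_{L_2}.$$

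Hence $\|h\|_{L_\infty}\le C\|f\|_{L_1}$. By (18) and $|h|\le K\|g\|_{L_1}\operatorname{dist}$,

$$\|g\|_{L_1}\le\|f\|_{L_1}+C\|h\|_{L_\infty}+\frac CA\|g\|_{L_1}.$$

For $A\ge A_0$ the last term can be absorbed. □

**Theorem 5.4.** *There are $\rho>0$ and $\sigma<1$, independent of $\alpha$, $\mu_0$ and $A$, with the following property. If Assumption 3.1 holds with $A\ge A_0$, then the iterates of Algorithm 5.1 satisfy $\lambda_k\in\mathcal T(\mu_k)$ and*

$$\|\lambda_k-\lambda_*\|_{H^2}+\|u(\lambda_k;\mu_k)-u_*\|_{L_1}\le C(\sigma^k\mu_0)^\theta. \tag{20}$$

*In particular, accuracy $\varepsilon$ is reached after $O(\ln(1/\varepsilon))$ Newton steps, uniformly in $\alpha$.*

*Proof.* First we analyse one Newton step. Let $\lambda\in\mathcal T(\mu)$, $h=\lambda-\lambda(\mu)$ and $h^+=\lambda^+-\lambda(\mu)$. Put

$$W=u_\lambda(\lambda;\mu),\qquad\overline W=\int_0^1u_\lambda(\lambda(\mu)+th;\mu)\,dt.$$

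Subtracting (3) from (4) gives

$$h^++S^2(Wh^+)=S^2\big((W-\overline W)h\big).$$

Lemma 5.2 applies on the whole segment from $\lambda(\mu)$ to $\lambda$. On $U$ we estimate $W-\overline W$ by means of $u_{\lambda\lambda}$. Outside $U$ we estimate $W$ and $\overline W$ separately. With Lemma 5.3 this yields

$$\|h^+\|_X\le C\Big(\mu^{-\theta}\|h\|_X+\frac1A\Big)\|h\|_X\le C\Big(\rho+\frac1A\Big)\|h\|_X.$$

We fix $\rho$ and $A_0$ such that $\|h^+\|_X\le\frac12\|h\|_X$.

Next we bound the slope of the central path. Differentiating (3) gives $\lambda_\mu+S^2(u_\lambda\lambda_\mu)=-S^2u_\mu$. By Lemmas 5.2 and 5.3, $\|\lambda_\mu\|_X\le C\mu^{\theta-1}$, and hence

$$\|\lambda(\sigma\mu)-\lambda(\mu)\|_X\le C(1-\sigma^\theta)\mu^\theta.$$

Choose $\sigma<1$ such that $\rho/2+C(1-\sigma^\theta)\le\rho\sigma^\theta$. Then $\lambda_k\in\mathcal T(\mu_k)$ implies $\lambda_{k+1}\in\mathcal T(\mu_{k+1})$.

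Finally, (18) gives $\|u(\lambda;\mu)-u(\lambda(\mu);\mu)\|_{L_1}=\|\overline Wh\|_{L_1}\le C\|h\|_X$. Together with (10) this proves (20). □

**Remark 5.5.** Take the problems of Example 3.2 with $A\ge A_0\gamma^{-2}$, and start both kinds of method at the same central point, with $\alpha+\mu_0\le\bar\mu$. For small $\varepsilon$, the numbers of steps needed for $\|\lambda-\lambda_*\|_{L_\infty}\le\varepsilon$ are as follows. The entries $\Theta$ assume $\gamma\le\frac14$, so that the class contains the method of Proposition 4.5.

| Problem | Best method in the class of Corollary 4.2 | Algorithm 5.1 |
|---|---|---|
| $\kappa=0$, $\varepsilon\le\alpha\le\mu_0$ | $\Theta(\alpha^{-1/2}\ln(1/\varepsilon))$ | $O(\ln(1/\varepsilon))$ |
| $\kappa=0$, $\alpha=0$ | $\Theta(1/\varepsilon)$ | $O(\ln(1/\varepsilon))$ |
| $0<\kappa<1$, $\alpha=0$ | $\Omega(\varepsilon^{\kappa-1})$ | $O(\ln(1/\varepsilon))$ |

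For instance, if $d=1$ and $\alpha=0$, one double zero of $\lambda_*$ in addition to the steep front already costs $\Omega(\varepsilon^{-1/2})$ steps.

## Conclusion

For the degenerate problems of Assumption 3.1 with a sufficiently steep front, eliminating the control saves a factor $\alpha^{-1/2}$ in the number of steps. In the unregularized case it saves an exponential amount. The cause is geometric, so within the class of Corollary 4.2 it cannot be removed by better step size control or by predictors of a fixed higher order.

The lower bounds do not cover nonlinear pointwise updates such as the smoothing step of [13]. They show that a uniform rate requires either an update outside the polynomial class or giving up the pointwise complementarity bound.

Two questions are left open. One is whether (16) holds along the whole path in one-sided neighbourhoods without the condition $\sigma_k\ge t_k/3$. The other is how the gap appears after discretization.
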